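\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm, times}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{df}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\eps{\epsilon}
\def\veps{\varepsilon}

\title{A one-step proof of a stability criterion\\ for randomly perturbed maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hitczenko and Medvedev showed that the origin is stable in probability for the equation
$x_n=M_nx_{n-1}+q(x_{n-1})$ in $\R^d$, provided $q(x)=O(|x|^2)$ is continuous and $(M_n)$ are
independent copies of a random matrix $M$ with $-\infty<\E\log\|M\|<0$.
We give a short proof of this theorem from first principles. It consists in taking the
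expectation of one inequality, which describes a single step of the map. Apart from dominated
convergence, no limit theorem is used. In particular, we need neither the law of large numbers
nor an ergodic theorem.
\end{abstract}

\section{Introduction}\label{sec.intro}

Noise can turn an unstable equilibrium into a stable one. This effect is classical for
differential equations \cite{Kha}, and it has been studied for difference equations as a means
of control \cite{AMR06, BR22, BR25}. Hitczenko and Medvedev \cite[Theorem~2.2]{HM15} gave a general
criterion for maps in $\R^d$. If the linear parts of the map are independent copies of a matrix
$M$ and the nonlinearity is continuous and quadratically small, then
$-\infty<\E\log\|M\|<0$ implies stability in probability. The purpose of this note is to
simplify the proof of this criterion.

The idea can be seen in the deterministic scalar equation
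\begin{equation}\label{1d}
x_n=ax_{n-1}+x_{n-1}^2,\qquad 0<a<1,\quad x_0\ge 0.
\end{equation}
Fix $\veps>0$ and let $R_n$ be the infimum of the initial conditions whose trajectories exceed
$\veps$ by time $n$. If a point below $\veps$ escapes by time $n$, then its image escapes by
time $n-1$. Thus, whenever $R_n<\veps$,
\begin{equation}\label{1d-step}
R_{n-1}\le (a+R_n)R_n .
\end{equation}
Since $0<R_n\le R_{n-1}$, we can cancel and obtain $a+R_n\ge 1$. Therefore
$R_n\ge\min\{\veps,1-a\}$ for all $n$, and the origin is stable. When the coefficients are
random, $R_{n-1}$ in \eqref{1d-step} is replaced by another random variable (RV) with the same
distribution. The cancellation then still works, after taking logarithms and expectations.

The earlier proofs known to us follow a trajectory for all time and control it by products of
random factors. In \cite{HM15}, the Strong Law of Large Numbers and Markov's inequality give a
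bound on $\prod_{j=k}^n\|M_j\|$ for all $k\le n$. This bound is combined with variation of
constants, induction, and a discrete Gronwall inequality, after Ko\c{c}ak and Palmer \cite{KP10}.
A shorter route is the trapping argument of Evstigneev, Pirogov, and Schenk-Hopp\'e
\cite[\S 4]{EPS11}, which applies to stationary ergodic systems in Banach spaces. For interval
maps it appears in \cite[Lemma~2.4]{AM14} and in \cite[Lemma~3.1]{GH17}, where it is traced to
Kan \cite{Kan94}. It has three stages. One selects a ball on which the map increases the norm
by at most a factor $L_n$ with $\E\log L_n<0$. One then deduces from Birkhoff's ergodic theorem (or
the Strong Law) that $\sup_n L_1\cdots L_n<\infty$. Finally, one shows by induction that
trajectories starting close enough to the origin stay in the ball. Recent work on stabilization
of planar maps also rests on the Strong Law \cite{BR22, BR25}.

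In this note, we prove the criterion with no products, no estimate along trajectories, no
constants to tune, and no almost sure limit theorem. The last of these is the main saving.
If the Strong Law is taken for granted, the trapping argument is also very short. However, the
Strong Law carries the probabilistic content of the criterion, being equivalent to its scalar
linear case (see Example~\ref{ex.slln}). The earlier proofs thus reduce the theorem to a special
case, which they quote. The argument below proves the whole statement at once, in less than a page.

The device of comparing a running extremum with its shifted copy and taking expectations is due to
Garsia \cite{Gar65}, who used it to prove the maximal ergodic theorem. A similar monotone scheme
was used by Loynes \cite{Loy62} for queues. For short proofs of the Strong Law through the
extremum of a random walk, see Curien \cite{Cur21} and Fitzsimmons \cite{Fit21}. The random radius
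of the basin of a fixed point is also a familiar object \cite{AM14, GH17}. Our contribution is to
apply Garsia's device directly to the escape radius of the nonlinear map, so that the
comparison with a random walk is no longer needed.

The note is organized as follows. In \S\ref{sec.stability} we prove the criterion
(Theorem~\ref{thm.main}) and deduce from it the exponential rate of convergence obtained in
\cite{HM15}. In \S\ref{sec.stabilization} we record its application to stabilization by scalar
noise. Examples in one and two dimensions are given in \S\ref{sec.examples}.

\section{Stochastic stability}\label{sec.stability}

Let $(M_n)$ be independent copies of a random $d\times d$ matrix $M$, and let
\begin{equation}\label{nmap}
x_n=M_nx_{n-1}+q(x_{n-1}),\qquad n\ge 1,
\end{equation}
with deterministic $x_0\in\R^d$. We assume that $q:\R^d\to\R^d$ is continuous and that, for some
$C,\delta>0$,
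\begin{equation}\label{quad}
|q(x)|\le C|x|^2\quad\mbox{whenever}\quad |x|\le\delta .
\end{equation}
We write $I_E$ for the indicator of an event $E$, and $\log^+t=\max\{\log t,0\}$.

\begin{df}(cf.~\cite{Kha})
The origin is \emph{stable in probability} for \eqref{nmap} if, for every $\veps>0$,
$$
\P\Big\{\sup_{n\ge1}|x_n|>\veps\Big\}\to 0\quad\mbox{as}\quad |x_0|\to0 .
$$
\end{df}

\begin{thm}[{\cite[Theorem~2.2]{HM15}}]\label{thm.main}
If, for some matrix norm,
\begin{equation}\label{Lyap}
0<\lambda:=-\E\log\|M\|<\infty,
\end{equation}
then the origin is stable in probability for \eqref{nmap}.
\end{thm}

\begin{rem}\label{rem.norm}
As in \cite{HM15, HJ}, a matrix norm is any submultiplicative norm on $\R^{d\times d}$.
All norms on $\R^d$ are equivalent, so the choice of $|\cdot|$ affects only the values of $C$ and
$\delta$. From now on we take $|x|:=\|xe_1^{\mathsf T}\|$, where $e_1$ is the first coordinate
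vector. Then $|Mx|\le\|M\|\,|x|$ by submultiplicativity.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm.main}]
It is enough to consider $0<\veps\le\delta$. Say that $x$ \emph{escapes by time $n$} if the
trajectory with $x_0=x$ satisfies $\max_{0\le k\le n}|x_k|>\veps$, and let
$$
R_n=\inf\{|x|:\ x\mbox{ escapes by time }n\}.
$$
By continuity, these points $x$ form an open set whose closure misses the origin. Hence $R_n>0$,
and $R_n$ is a RV, because the infimum can be taken over rational points. The sequence $(R_n)$
decreases from $R_0=\veps$ to a limit $R\ge0$, and
$$
\P\Big\{\sup_{n\ge1}|x_n|>\veps\Big\}\le\P\{R\le|x_0|\}\to\P\{R=0\}
\quad\mbox{as}\quad|x_0|\to0 .
$$
We have to show that $\P\{R=0\}=0$.

Define $R_n'$ and $R'$ in the same way from the shifted sequence $M_2,M_3,\dots$ They are
distributed as $R_n$ and $R$, and are independent of $M_1$. Let $0<r\le\veps$ and
$L_r=\|M_1\|+Cr$. If $|x|<r$ and $x$ escapes by time $n\ge1$, then its image $M_1x+q(x)$ has norm
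at most $L_r|x|$ and escapes by time $n-1$ under the shifted sequence. Taking the infimum over
such $x$, we get
\begin{equation}\label{step}
R_{n-1}'\le L_rR_n\quad\mbox{on the event}\quad\{R_n<r\}.
\end{equation}
Taking logarithms gives
\begin{equation}\label{logstep}
\log^+\frac{r}{R_n}\le\log^+\frac{r}{R_{n-1}'}+I_{\{R_n<r\}}\log L_r ,
\end{equation}
which also holds when $R_n\ge r$, since the left-hand side is then zero.

Note that $|\log L_r|\le\big|\log\|M_1\|\big|+C\delta$, and this bound is integrable by \eqref{Lyap}.
Let $m_n=\E\log^+(r/R_n)$. Then $m_0=0$ and, by $R_n\le R_{n-1}$ and \eqref{logstep},
$$
m_{n-1}\le m_n\le m_{n-1}+\E\big[I_{\{R_n<r\}}\log L_r\big].
$$
Thus, all $m_n$ are finite, and we can cancel $m_{n-1}$:
\begin{equation}\label{Hopf}
\E\big[I_{\{R_n<r\}}\log L_r\big]\ge0 .
\end{equation}
Let $n\to\infty$ and then $r\to0$. By dominated convergence,
$\E\big[I_{\{R=0\}}\log\|M_1\|\big]\ge0$.

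By \eqref{step}, $R=0$ implies $R'=0$. These two events have the same probability, so they
coincide almost surely. Since $R'$ is independent of $M_1$,
$$
0\le\E\big[I_{\{R'=0\}}\log\|M_1\|\big]=-\lambda\,\P\{R=0\}.
$$
As $\lambda>0$, we conclude that $\P\{R=0\}=0$.
\end{proof}

\begin{rem}
If $d=1$ and $q=0$, then $\log(\veps/R_n)=\max_{0\le k\le n}\sum_{j=1}^k\log|M_j|$. In this case
\eqref{Hopf}, with $C=0$ and $r=\veps$, is Hopf's maximal inequality, and its derivation
reduces to Garsia's \cite{Gar65}.
\end{rem}

In \cite{HM15}, the theorem is derived from an exponential estimate \cite[Lemma~2.4]{HM15}.
Nothing is lost by proving the theorem first, because it implies that estimate.

\begin{cor}\label{cor.rate}
Under \eqref{Lyap}, for every $\mu\in(e^{-\lambda},1)$ and $\eta>0$, the trajectories of
\eqref{nmap} satisfy
$$
\P\big\{|x_n|\le\eta\mu^n\mbox{ for all }n\ge0\big\}\to1\quad\mbox{as}\quad|x_0|\to0 .
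$$
\end{cor}

\begin{proof}
We may assume that $\eta\le\delta$. Since $\E\log(\|M\|/\mu)=-\lambda-\log\mu<0$,
Theorem~\ref{thm.main} applies to the scalar equation
$$
u_n=\mu^{-1}\big(\|M_n\|u_{n-1}+Cu_{n-1}^2\big),\qquad u_0=|x_0| .
$$
Hence the probability of the event $\{\sup_{n\ge0}u_n\le\eta\}$ tends to $1$ as $|x_0|\to0$.
On this event, $|x_n|\le\mu^nu_n$ for all $n$. Indeed, if this holds for $n-1$, then
$|x_{n-1}|\le\delta$ and
$$
|x_n|\le\mu^{n-1}\|M_n\|u_{n-1}+C\mu^{2n-2}u_{n-1}^2\le\mu^nu_n .
$$
The corollary follows.
\end{proof}

\section{Stabilization}\label{sec.stabilization}

Let $A\in\R^{d\times d}$ have spectral radius $\rho(A)>1$, and let $q$ be as in
\S\ref{sec.stability}. Following \cite[Remark~3.4]{HM15}, we perturb $A$ by scalar noise:
\begin{equation}\label{map}
x_n=(1+g_n)Ax_{n-1}+q(x_{n-1}),\qquad n\ge1,
\end{equation}
where $(g_n)$ are independent copies of a real RV $g$.

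\begin{cor}\label{cor.stab}
The origin is stable in probability for \eqref{map}, provided
\begin{equation}\label{stab}
-\infty<\E\log|1+g|<-\log\rho(A).
\end{equation}
\end{cor}

\begin{proof}
For every $\kappa>0$ there is a matrix norm with $\rho(A)\le\|A\|\le\rho(A)+\kappa$
\cite[Lemma~5.6.10]{HJ}. If $\kappa$ is small, then
$\E\log\|(1+g)A\|=\E\log|1+g|+\log\|A\|$ is finite and negative, and Theorem~\ref{thm.main}
applies.
\end{proof}

\begin{rem}
For matrix-valued noise, \cite[Lemma~3.2]{HM15} proposes a sufficient condition for \eqref{Lyap}
in terms of the sum of the variances of the diagonal entries. That lemma plays no role in
Theorem~\ref{thm.main}, and we do not reprove it. As stated in the arXiv version, it fails for
$d=2$ (see Example~\ref{ex.sum}).
\end{rem}

\section{Examples}\label{sec.examples}

\subsection{One-dimensional maps}

The first example shows that Theorem~\ref{thm.main} contains the Strong Law of Large Numbers.
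The deduction is standard (cf.~\cite{Cur21, Fit21}).

\begin{ex}\label{ex.slln}
Let $(\xi_n)$ be independent copies of an integrable RV $\xi$, let $S_n=\xi_1+\dots+\xi_n$, and fix
$c>\E\xi$. Take $d=1$, $q=0$, and $M_n=e^{\xi_n-c}$, so that \eqref{Lyap} holds and
$x_n=x_0e^{S_n-cn}$. On the event $\{\sup_n(S_n-cn)=\infty\}$, every trajectory with $x_0\ne0$ is
unbounded. By Theorem~\ref{thm.main}, this event has probability zero, and so
$\limsup S_n/n\le c$ almost surely. Letting $c\downarrow\E\xi$ and repeating the argument for
$-\xi$, we find that $S_n/n\to\E\xi$ almost surely. Conversely, for $d=1$ and $q=0$, the Strong
Law and \eqref{Lyap} give $M_1\cdots M_n\to0$ almost surely, and stability follows.
\end{ex}

\subsection{Two-dimensional maps}

In both examples below, $\eps>0$ and $\xi$ takes the values $\pm1$ with equal probabilities.

\begin{ex}
Consider \eqref{map} with $g=\sigma\xi$, $0<\sigma<1$, and (cf.~\cite[Example~4.4]{HM15})
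$$
A=\begin{pmatrix}1+\eps&b\\0&1+\eps\end{pmatrix},\qquad b\in\R .
$$
Condition \eqref{stab} reads $(1+\eps)^2(1-\sigma^2)<1$ and does not involve $b$. For large $|b|$,
\eqref{Lyap} fails in the Euclidean operator norm, so the freedom to choose the norm in
Theorem~\ref{thm.main} is needed here.
\end{ex}

\begin{ex}\label{ex.sum}
Let $M=(1+\eps)(I+G)$, where
$$
G=\xi\begin{pmatrix}\sigma&\eps^2\\ \eps^2&\sigma\end{pmatrix},\qquad\sigma^2=\frac{3\eps}{2}.
$$
The variances of the diagonal entries add up to $3\eps>2\eps$, and the hypotheses of
\cite[Lemma~3.2]{HM15} are met. Nevertheless, for small $\eps$ the Euclidean operator norm of
$I+G$ equals $1+\sigma\xi+\eps^2$, and
$$
\E\log\|M\|=\log(1+\eps)+\frac12\log\Big((1+\eps^2)^2-\frac{3\eps}{2}\Big)
=\frac{\eps}{4}+O(\eps^2)>0 .
$$
\end{ex}

\end{document}
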